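\documentclass[12pt,a4paper]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,mathrsfs,parskip}

\newcommand{\ER}{{\it ER}}
\newcommand{\EE}{\mathbb E}
\newcommand{\ep}{\epsilon}
\newcommand{\contig}{\mathrel{\vartriangleleft}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Sharp rates of remote contiguity for some\\ labelled and relabelled random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Remote contiguity at rate $a_n$ means that events of probability $o(a_n)$ in one model have probability $o(1)$ in another. Kleijn and Rizzelli characterized it for inhomogeneous Erd\H os--R\'enyi graphs under a Lindeberg condition. We improve their result in two ways. First, we give an explicit necessary and sufficient condition for arbitrary edge probabilities in $(0,1)$. Second, we determine the rates needed to transfer all \emph{graph properties}, that is, events that do not depend on vertex labels. Here the reference graph is homogeneous with $np_n(1-p_n)$ bounded away from zero, and the edge probabilities are perturbed uniformly by $o(\sqrt{p_n(1-p_n)/n})$, in an otherwise arbitrary way. To first order, the critical value of $\log(1/a_n)$ then depends only on the mean and the variance of the expected degrees. The gain can be large: some perturbations require rates $\exp(-c\sqrt n)$ for labelled events, yet preserve every graph property that holds with high probability.\\[.3em]
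{\bf Keywords} random graphs, contiguity, remote contiguity, unlabelled graphs, permutation statistics\\
{\bf MSC} 05C80, 60G30, 62B15, 60F05.
\end{abstract}

\section{Asymptotic properties and vertex labels}
\label{sec:intro}

A limit theorem for one random graph can often be carried over to another by comparing the two distributions. For Erd\H os--R\'enyi (\ER) graphs, \citet{Janson10} does this with asymptotic equivalence (vanishing total-variation distance) and contiguity. When the limit theorem comes with a rate, a weaker relation is enough. Following \citet{Kleijn21}, we call $(Q_n)$ \emph{$a_n$-remotely contiguous} with respect to $(P_n)$, and write $Q_n\contig a_n^{-1}P_n$, if all sequences of events satisfy
\begin{equation}\label{eq:rc}
P_n(A_n)=o(a_n)\quad\Rightarrow\quad Q_n(A_n)=o(1).
\end{equation}
We allow any positive sequence $(a_n)$. The choice $a_n=1$ gives contiguity, written $Q_n\contig P_n$.

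\citet{KR24} determine the rates for which \eqref{eq:rc} holds between two inhomogeneous \ER\ graphs, provided that the log-likelihood ratio has diverging variance and satisfies Lindeberg's condition. Two questions remain. The first is what happens without these assumptions, which a single strongly perturbed edge can violate. Theorem~\ref{thm:A} answers it for all edge probabilities in $(0,1)$.

The second question concerns the events in \eqref{eq:rc}. Connectedness, component sizes and degree distributions do not depend on the labels of the vertices, whereas the events that show a rate to be necessary generally do. So the optimal rate for all events may be far from optimal for the events of interest.

\subsection{Perturbations seen without labels}

Let $P_n$ be the \ER\ graph with edge probability $\lambda/n$, for fixed $\lambda>0$. Let $Q_n$ have edge probabilities $\lambda_{ij}/n$, where $\max_{i<j}|\lambda_{ij}-\lambda|\to0$. For labelled events the critical value of $\log(1/a_n)$, when it diverges, is asymptotic to
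\[
\frac1{2\lambda n}\sum_{i<j}(\lambda_{ij}-\lambda)^2 .
\]
Theorem~\ref{thm:B}, our main result, shows that for graph properties this is replaced by
\begin{equation}\label{eq:introrate}
\frac{n(\bar\lambda_n-\lambda)^2}{4\lambda}+\frac{n\sigma_n^4}{4\lambda^2},
\end{equation}
where $\bar\lambda_n$ is the average of the $\lambda_{ij}$ and $\sigma_n^2$ is the empirical variance of the expected degrees. At polynomial rates, expected degrees may therefore vary on the scale $(\log(n)/n)^{1/4}$ instead of $(\log(n)/n)^{1/2}$. Uniformly vanishing perturbations that preserve expected degrees cost nothing, however slowly they vanish. The theorem also covers growing degrees, under condition \eqref{eq:hyp} below.

For contiguity of labelled graphs, a complete criterion is theorem~2.2 of \citet{Janson10}, a special case of \citet{OvZ79}. Theorem~\ref{thm:A} is its counterpart at every rate. Its separate treatment of large and small summands is an idea familiar from tail estimates such as those of \citet{MS90} and \citet{KN07}. Those locate quantiles up to constant factors, while \eqref{eq:rc} requires bounded additive errors.

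The work closest to theorem~\ref{thm:B} concerns network testing. \citet{ACV14} use the degree variance as a test statistic. \citet{CK23} find the detection boundary for mixed-membership models with a fixed number of communities and independent memberships. One of their two signal-to-noise ratios corresponds to the square root of the last term in \eqref{eq:introrate}. \citet{MNS15} locate the contiguity threshold of the sparse symmetric two-block model, and \citet{HNW24} study randomly permuted independent sequences. Theorem~\ref{thm:B} assumes no block or low-rank structure, and it identifies the rate, with its constant, in the regime where the two graphs are asymptotically singular.

Section~\ref{sec:ER} fixes notation and states the result of Kleijn and Rizzelli. Sections~\ref{sec:lab} and~\ref{sec:unlab} treat labelled and relabelled graphs. Section~\ref{sec:conn} gives consequences for connectivity, and section~\ref{sec:conc} discusses what is left open. The appendices contain a likelihood-ratio criterion and some inequalities for random permutations.

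\section{Labelled and relabelled \ER\ graphs}
\label{sec:ER}

A graph on $[n]=\{1,\dots,n\}$ is a family $Y=(Y_e)$ of indicators, indexed by the unordered pairs $e=(ij)$, $i\ne j$. We write $e\sim f$ if $e$ and $f$ share exactly one vertex. Under $P_n$ and $Q_n$ the $Y_e$ are independent, with means $p_e$ and $q_e$ in $(0,1)$. We often suppress dependence on $n$. Put
\[
\Lambda_n=\log\frac{dQ_n}{dP_n},\qquad K_n=\EE_{Q_n}\Lambda_n,\qquad
k_e=\Bigl|\log\frac{q_e(1-p_e)}{p_e(1-q_e)}\Bigr|,
\]
and $s_n^2=\Var_{Q_n}\Lambda_n=\sum_ek_e^2q_e(1-q_e)$. Lemmas~3.4 and~3.5 of \citet{KR24} combine into the following statement. (All our references to that paper are to the arXiv version of February 2024.)

\begin{theorem}[Kleijn and Rizzelli]\label{thm:KR}
Assume that $s_n\to\infty$ and that the variables $k_e(Y_e-q_e)$ satisfy Lindeberg's condition under $Q_n$. For $a_n\downarrow0$, we have $Q_n\contig a_n^{-1}P_n$ if and only if
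\begin{equation}\label{eq:KR}
(K_n+\log a_n)/s_n\to-\infty .
\end{equation}
\end{theorem}

A \emph{graph property} is an event that is invariant under permutations of $[n]$. Let $\bar Q_n$ be the law of a graph drawn from $Q_n$ and relabelled by an independent uniform permutation. Invariant functions of the graph have the same law under $Q_n$ and $\bar Q_n$. If $P_n$ is homogeneous, meaning that $p_e=p_n$ for all $e$, then \eqref{eq:rc} holds for all graph properties if and only if $\bar Q_n\contig a_n^{-1}P_n$; see lemma~\ref{lem:tight}. Note that $\bar Q_n$ is in general not a product measure.

We write $K(\mu\|\nu)=\EE_\mu\log(d\mu/d\nu)$ for the Kullback--Leibler divergence, and recall the entropy inequality
\begin{equation}\label{eq:entropy}
\EE_\mu G\le K(\mu\|\nu)+\log\EE_\nu e^{G}.
\end{equation}

\section{Remote contiguity of labelled \ER\ graphs}
\label{sec:lab}

\subsection{A necessary and sufficient condition}

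Let $I_e=Y_e$ if $q_e\ge p_e$ and $I_e=1-Y_e$ otherwise, and let $\omega_e=\EE_{Q_n}I_e$. Then $\Lambda_n=K_n+\sum_ek_e(I_e-\omega_e)$. For $t\ge1$ and $h\ge1$, define
\[
c_e(h)=\min\Bigl\{k_e,\frac h{\omega_e},\frac{th}{1-\omega_e}\Bigr\},\qquad
V(h)=\frac1{h^2}\sum_ec_e(h)^2\,\omega_e(1-\omega_e).
\]
The function $V$ is continuous and non-increasing, with limit zero. Let $h_t$ be the smallest $h\ge1$ with $V(h)\le t$, so that $V(h_t)=t$ or $h_t=1$. With $m_e=1_{\{\omega_e>1/(1+t)\}}$, set
\[
\Gamma_n(t)=K_n+\sum_e\bigl(k_e-c_e(h_t)\bigr)(m_e-\omega_e)+\tfrac12th_t .
\]

\begin{theorem}\label{thm:A}
For arbitrary edge probabilities $p_e,q_e\in(0,1)$ and any positive sequence $(a_n)$, we have $Q_n\contig a_n^{-1}P_n$ if and only if
\begin{equation}\label{eq:A}
a_n=O\bigl(e^{-\Gamma_n(t)}\bigr)\quad\text{for every fixed }t\ge1 .
\end{equation}
It is enough to verify \eqref{eq:A} for an unbounded set of values of $t$.
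\end{theorem}

\begin{proof}
We show that, for all $n$ and $t$,
\begin{equation}\label{eq:twosided}
Q_n\bigl(\Lambda_n>\Gamma_n(t)\bigr)\le\frac5t,\qquad
Q_n\bigl(\Lambda_n>\Gamma_n(t)-t\bigr)\ge\frac{e^{-t}}{81}.
\end{equation}
By lemma~\ref{lem:tight}, the first bound gives sufficiency and the second gives necessity.

Write $h=h_t$, $c_e=c_e(h)$, $V=V(h)$ and $\Psi_e=c_e(I_e-\omega_e)/h$. Under $Q_n$ the $\Psi_e$ are independent and centred, with values in $[-1,t]$, and their sum $\Psi$ has variance $V\le t$. By definition,
\begin{equation}\label{eq:split}
\Lambda_n-\Gamma_n(t)=h(\Psi-t/2)+\sum_e(k_e-c_e)(I_e-m_e).
\end{equation}
A term of the last sum is positive only if $c_e<k_e$, $m_e=0$ and $I_e=1$. In that case $c_e=th/(1-\omega_e)$ and $\Psi_e=t$. Since $\sum_eQ_n(\Psi_e=t)\le V/t^2\le1/t$, and $Q_n(\Psi>t/2)\le4/t$ by Chebyshev's inequality, the first bound follows.

For the second, let $Q'$ have density $\prod_e(1+\Psi_e)$ with respect to $Q_n$. A term of the last sum in \eqref{eq:split} is negative only if $c_e<k_e$, $m_e=1$ and $I_e=0$. In that case $c_e=h/\omega_e$ and $\Psi_e=-1$, which has $Q'$-probability zero. Under $Q'$ the $\Psi_e$ are still independent, and $\Psi$ has mean $V$ and variance at most $(1+t)V\le2t^2$. Cantelli's inequality gives $Q'(\Psi>V-t/2)\ge1/9$. As $V=t$ or $h=1$, we have $h(V-t)\ge-t$. So $A=\{\Lambda_n>\Gamma_n(t)-t\}$ satisfies $Q'(A)\ge1/9$. Finally, by the Cauchy--Schwarz inequality,
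\[
Q'(A)^2\le Q_n(A)\prod_e\bigl(1+\EE_{Q_n}\Psi_e^2\bigr)\le e^tQ_n(A).\qedhere
\]
\end{proof}

\subsection{Small and large perturbations}

\begin{corollary}\label{cor:lab}
Assume that the $p_e$ are uniformly bounded away from one, and that
\[
\max_e\frac{|q_e-p_e|}{p_e}\to0,\qquad R_n=\sum_e\frac{(q_e-p_e)^2}{p_e(1-p_e)}\to\infty .
\]
Then $K_n\sim R_n/2$, $s_n^2\sim R_n$, and $Q_n\contig a_n^{-1}P_n$ if and only if \eqref{eq:KR} holds.
\end{corollary}

\begin{proof}
The asymptotics follow from Taylor expansion, since $q_e-p_e=o(p_e(1-p_e))$ uniformly. Also $\max_ek_e\to0$. For fixed $t$ and large $n$ we therefore have $c_e=k_e$, $h_t=s_n/\sqrt t$ and $\Gamma_n(t)=K_n+\frac12\sqrt t\,s_n$.
\end{proof}

\begin{remark}
The corollary also follows from theorem~\ref{thm:KR}. We record it because lemma~3.7 of \citet{KR24} states that $a_n=o(e^{-R_n})$ is necessary and sufficient here. That condition is sufficient but not necessary: $a_n=e^{-cR_n}$ works for every $c>1/2$.
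\end{remark}

\begin{example}[Failure of the Lindeberg criterion]
Let $p_e=1/n$, $q_{12}=1/2$, and $q_e=(1+\sqrt{\log(n)/n})/n$ for all other edges. Those other edges contribute $K_n'\sim\frac14\log n$ to $K_n$ and $(s_n')^2\sim\frac12\log n$ to $s_n^2$. For fixed $t\ge2$ and large $n$, we find $h_t=s_n'/\sqrt{t-1}$, $c_{12}(h_t)=2h_t$ and
\[
\Gamma_n(t)=K_n'+\log(n/2)+\frac{t-2}{2\sqrt{t-1}}\,s_n'.
\]
So $Q_n\contig n^\delta P_n$ holds for $\delta>5/4$ and fails for $\delta<5/4$. Since $s_n\sim\frac12\log n$, no polynomial rate satisfies \eqref{eq:KR}.
\end{example}

\section{Remote contiguity of relabelled \ER\ graphs}
\label{sec:unlab}

From now on $P_n$ is homogeneous with edge probability $p=p_n$. We assume that
\begin{equation}\label{eq:hyp}
\liminf_{n\to\infty}np(1-p)>0,\qquad
\rho_n:=\sqrt{\frac n{p(1-p)}}\,\max_e|q_e-p|\to0 .
\end{equation}
For $p=\lambda/n$ with fixed $\lambda>0$, this is exactly the uniformity assumption of corollary~3.10 in \citet{KR24}. Let $\bar q$ be the average of the $q_e$, and define
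\[
d_i=\sum_{j\ne i}q_{ij},\qquad \sigma_n^2=\frac1n\sum_i\bigl(d_i-(n-1)\bar q\bigr)^2,
\]
\[
R_n^0=\binom n2\frac{(\bar q-p)^2}{p(1-p)},\qquad
\bar R_n=R_n^0+\frac{\sigma_n^4}{2np^2(1-p)^2}.
\]
Write $\bar\Lambda_n=\log(d\bar Q_n/dP_n)$ and $\bar K_n=K(\bar Q_n\|P_n)$.

\begin{theorem}\label{thm:B}
Let $P_n$ be homogeneous and assume \eqref{eq:hyp}.
\begin{itemize}
\item[(i)] We have $\bar K_n=(\frac12+o(1))\bar R_n+o(1)$.
\item[(ii)] If $\bar R_n\to\infty$, then $(\bar\Lambda_n-\bar K_n)/\bar R_n^{1/2}$ converges weakly to $N(0,1)$ under $\bar Q_n$, and $\bar Q_n\contig a_n^{-1}P_n$ if and only if
\[
(\bar K_n+\log a_n)/\bar R_n^{1/2}\to-\infty .
\]
In particular, $a_n=e^{-c\bar R_n}$ works for $c>1/2$ and fails for $c<1/2$.
\item[(iii)] We have $\bar Q_n\contig P_n$ if and only if $\bar R_n=O(1)$. If $\bar R_n\to0$, then $\bar Q_n$ and $P_n$ are asymptotically equivalent.
\end{itemize}
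\end{theorem}

The proof, which applies equally along subsequences, occupies subsections~\ref{sub:stat}--\ref{sub:fluct}. A plain second-moment bound would lose a factor two in (i). We recover that factor by weighting the second moment with a truncated degree-variance statistic. Differentiating the divergence with respect to the size of the perturbation then shows that this statistic and the edge count account for the fluctuations of $\bar\Lambda_n$.

\subsection{A truncated degree variance}
\label{sub:stat}

We first compare with the homogeneous graph of edge probability $\bar q$. Put
\[
v=\bar q(1-\bar q),\quad \xi_e=\frac{Y_e-\bar q}{\sqrt v},\quad
\kappa=\frac{1-2\bar q}{\sqrt{nv}},\quad \ep=\max\{(3\rho_n)^{1/2},n^{-1/8}\}.
\]
By \eqref{eq:hyp}, $\ep\to0$ and $v\sim p(1-p)$. Throughout, $n$ is large, and constants $C$ and $O(\cdot)$ depend only on a positive lower bound for $np(1-p)$. We have
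\begin{equation}\label{eq:xi}
\xi_e^2=1+\kappa\sqrt n\,\xi_e,\qquad |\xi_e|\le v^{-1/2}\le C\sqrt n,\qquad|\kappa|\le C .
\end{equation}
Call an array $\zeta=(\zeta_e)$ \emph{admissible} if $\max_e|\zeta_e|\le5\ep^2/\sqrt n$. Let $Q_\zeta$ be the \ER\ graph with edge probabilities $\bar q+\sqrt v\,\zeta_e$, and let $\EE_\zeta$ denote its expectation. Its density with respect to $Q_0$ is $L_\zeta=\prod_e(1+\zeta_e\xi_e)$. Moreover $\EE_\zeta\xi_e=\zeta_e$ and $w_e:=\Var_\zeta\xi_e=1+O(\ep^2)$.

For a function $G$ of the graph, let $\partial_eG=\sqrt v\,(G|_{Y_e=1}-G|_{Y_e=0})$. Order the edges, and let $\mathscr F_e$ be generated by those preceding $e$. The Doob martingale of $G$ has increments $(\xi_e-\zeta_e)\EE_\zeta(\partial_eG\,|\,\mathscr F_e)$. Hence
\begin{equation}\label{eq:cov}
\Cov_\zeta(G,G')=\sum_ew_e\EE_\zeta\bigl[\partial_eG'\;\EE_\zeta(\partial_eG\,|\,\mathscr F_e)\bigr],
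\end{equation}
and in particular we have the Efron--Stein bound
\begin{equation}\label{eq:ES}
\Var_\zeta G\le2\,\EE_\zeta\sum_e(\partial_eG)^2 .
\end{equation}
The statistics that we need are
\[
Z_i=\frac1{\sqrt n}\sum_{j\ne i}\xi_{ij},\qquad S=\frac1{\sqrt n}\sum_e\xi_e,\qquad
W=\frac1n\sum_{\{e,f\}:\,e\sim f}\xi_e\xi_f .
\]
By \eqref{eq:xi}, $W=\frac12\sum_i(Z_i^2-\kappa Z_i)-\frac12(n-1)$. To control exponential moments, we replace $W$ by
\[
F=F_0-\EE_0F_0,\qquad F_0=\sum_i\Bigl(\frac{1-\cos(\ep Z_i)}{\ep^2}-\frac\kappa2Z_i\Bigr).
\]
The statistics $S$, $W$ and $F$ are invariant under relabelling.

\begin{lemma}\label{lem:mean}
There is a number $c_1=O(1)$, not depending on $\zeta$, such that for all admissible $\zeta$, with $z_i=n^{-1/2}\sum_{j\ne i}\zeta_{ij}$,
\[
\EE_\zeta F=c_1\sum_iz_i+\bigl(\tfrac12+O(\ep)\bigr)\sum_iz_i^2+O(1).
\]
\end{lemma}

\begin{proof}
Let $\chi=\EE_0\exp(\mathrm i\ep\xi_e/\sqrt n)$ and $\eta=\sqrt n\,\chi^{-1}\EE_0[\xi_e\exp(\mathrm i\ep\xi_e/\sqrt n)]$. Since $\EE_0\xi_e=0$, $\EE_0\xi_e^2=1$ and $\EE_0|\xi_e|^3\le C\sqrt n$, we have $\chi=1+O(\ep^2/n)$ and $\eta=\mathrm i\ep+O(\ep^2)$. By independence,
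\[
\EE_\zeta e^{\mathrm i\ep Z_i}=\chi^{n-1}\prod_{j\ne i}\Bigl(1+\frac{\eta\zeta_{ij}}{\sqrt n}\Bigr)
=\chi^{n-1}e^{\eta z_i}+O(\ep^2/n).
\]
Vertex $i$ therefore contributes
\[
-\ep^{-2}\operatorname{Re}\bigl[\chi^{n-1}(e^{\eta z_i}-1)\bigr]-\tfrac12\kappa z_i+O(1/n)
\]
to $\EE_\zeta F$. Expand the exponential to second order, with remainder $O(\ep^3|z_i|^3)$. The claim follows from $|z_i|\le5\ep^2$, $\operatorname{Re}(\chi^{n-1}\eta)=O(\ep^2)$ and $\chi^{n-1}\eta^2=-\ep^2+O(\ep^3)$.
\end{proof}

\begin{lemma}\label{lem:mgf}
Let $\zeta$ be admissible. Then $\Var_\zeta(F-W)=O(\ep^2n)$. If $G=\alpha S+\alpha'F$ with $\alpha^2+\alpha'^2=1$, then for $|s|\le\ep$,
\[
\log\EE_\zeta e^{s(G-\EE_\zeta G)}=\bigl(\tfrac14+O(\ep)\bigr)ns^2+O(n|s|^3\ep^{-3}).
\]
\end{lemma}

\begin{proof}
Up to a constant, $F-W=\sum_ig(Z_i)$, where $g(z)=\ep^{-2}(1-\cos\ep z)-z^2/2$ satisfies $|g'(z)|\le\ep z^2$. Changing one edge moves $Z_i$ by at most $(nv)^{-1/2}\le C$, so
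\[
|\partial_{ij}(F-W)|\le C\ep\,n^{-1/2}(1+Z_i^2+Z_j^2).
\]
The variable $Z_i$ has bounded mean and variance and is a sum of independent, uniformly bounded terms, so $\EE_\zeta Z_i^4\le C$. The first claim now follows from \eqref{eq:ES}.

Expand $W$ in the centred variables $\xi_e-\zeta_e$. The linear part has coefficients $n^{-1}\sum_{f\sim e}\zeta_f=O(\ep^2/\sqrt n)$, and hence variance $O(\ep^4n)$. The quadratic part has $n\binom{n-1}2$ orthogonal terms and variance $(\frac12+O(\ep^2))n$. It is orthogonal to $S$, whose variance is also $(\frac12+O(\ep^2))n$. Together with the first claim, this gives
\begin{equation}\label{eq:varG}
\Var_\zeta G=\bigl(\tfrac12+O(\ep)\bigr)n .
\end{equation}

Up to a constant, $G=\sum_i\phi(Z_i)$ with $|\phi'|\le C/\ep$ and $|\phi''|\le1$. Therefore
\[
|\partial_eG|\le\frac C{\ep\sqrt n},\qquad|\partial_e\partial_fG|\le\frac Cn\,1_{\{e\sim f\}} .
\]
Changing one edge moves $G$ by at most $C/\ep$, so the mean value theorem gives
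\begin{equation}\label{eq:chain}
\partial_ee^{sG}=s\,(\partial_eG)\,e^{sG}\bigl(1+O(|s|/\ep)\bigr).
\end{equation}
Let $J=\sum_ew_e\,\partial_eG\;\EE_\zeta(\partial_eG\,|\,\mathscr F_e)$, so that $\EE_\zeta J=\Var_\zeta G$. Only the $2(n-2)$ terms with $e\sim f$ depend on $Y_f$, whence $|\partial_fJ|\le C/(\ep\sqrt n)$. Write $\langle\cdot\rangle_s$ for expectation under the law with $Q_\zeta$-density proportional to $e^{sG}$. Applying \eqref{eq:cov} and \eqref{eq:chain} to the pairs $(G,e^{sG})$ and $(J,e^{sG})$ yields
\[
\langle G\rangle_s-\EE_\zeta G=s\langle J\rangle_s+O(ns^2\ep^{-3}),\qquad
\langle J\rangle_s-\EE_\zeta J=O(n|s|\ep^{-2}).
\]
The first left-hand side is the derivative of $\log\EE_\zeta e^{s(G-\EE_\zeta G)}$. Integrate in $s$ and use \eqref{eq:varG}.
\end{proof}

\subsection{The Kullback--Leibler divergence}

Let $\pi$ be a uniform permutation of $[n]$. For an array $\theta$, put $\theta^\pi_{ij}=\theta_{\pi(i)\pi(j)}$. The relabelled law $\bar Q_\theta$ has $Q_0$-density $\bar L_\theta=\EE_\pi L_{\theta^\pi}$.

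\begin{proposition}\label{prop:KL}
Assume that $\sum_e\theta_e=0$ and $\max_e|\theta_e|\le2\ep^2/\sqrt n$. Let $x_i=n^{-1/2}\sum_{j\ne i}\theta_{ij}$ and $\tau=n^{-1}\sum_ix_i^2$. Then
\[
K(\bar Q_\theta\|Q_0)=\bigl(\tfrac14+O(\ep)\bigr)n\tau^2+O(\ep).
\]
\end{proposition}

\begin{proof}
Note that $\sum_ix_i=0$, $|x_i|\le2\ep^2$ and $\tau\le4\ep^4$. Lemmas~\ref{lem:mean} and~\ref{lem:mgf} give, for admissible $\zeta$,
\begin{align}
\tau\,\EE_\theta F&=\bigl(\tfrac12+O(\ep)\bigr)n\tau^2+O(\ep),\label{eq:a}\\
\log\EE_\zeta e^{\pm\tau F}&=\pm\tau\,\EE_\zeta F+\bigl(\tfrac14+O(\ep)\bigr)n\tau^2.\label{eq:b}
\end{align}
The lower bound follows from \eqref{eq:entropy} with $G=\tau F$, since $\EE_0F=0$. For the upper bound, Jensen's inequality under $\bar Q_\theta$ gives
\[
K(\bar Q_\theta\|Q_0)\le\tau\,\EE_\theta F+\log\EE_0\bigl[\bar L_\theta^2e^{-\tau F}\bigr].
\]
By \eqref{eq:a}, it remains to prove that
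\begin{equation}\label{eq:goal}
\log\EE_0\bigl[\bar L_\theta^2e^{-\tau F}\bigr]\le-\bigl(\tfrac14-C\ep\bigr)n\tau^2+C\ep .
\end{equation}

\emph{Reduction to one permutation.} By \eqref{eq:xi}, $L_\theta L_{\theta^\pi}=L_\zeta\prod_e(1+\theta_e\theta_e^\pi)$, where
\[
\zeta_e=\frac{\theta_e+\theta^\pi_e+\kappa\sqrt n\,\theta_e\theta_e^\pi}{1+\theta_e\theta_e^\pi}
\]
is admissible for every $\pi$. Put $U=\sum_e\theta_e\theta_e^\pi$. Since $Q_0$ and $F$ are invariant,
\begin{equation}\label{eq:second}
\EE_0\bigl[\bar L_\theta^2e^{-\tau F}\bigr]
=\EE_\pi\EE_0\bigl[L_\theta L_{\theta^\pi}e^{-\tau F}\bigr]
\le\EE_\pi\bigl[e^U\,\EE_\zeta e^{-\tau F}\bigr].
\end{equation}

\emph{Three permutation statistics.} Write $\theta_{ij}=\frac{\sqrt n}{n-2}(x_i+x_j)+b_{ij}$. The array $b$ has zero row sums and $|b_{ij}|\le8\ep^2/\sqrt n$. The cross terms in $U$ therefore vanish, and
\[
U=\frac n{n-2}A+B,\qquad A=\sum_ix_ix_{\pi(i)},\qquad B=\sum_eb_eb_e^\pi .
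\]
Next, let $H_i=\sum_{j\ne i}\theta_{ij}\theta^\pi_{ij}$. Its conditional mean given $\pi(i)$ is $\frac n{n-1}x_ix_{\pi(i)}$. Let $\tilde H_i$ be $H_i$ minus this mean, and let $H=\sum_i\tilde H_i^2$. Lemma~\ref{lem:perm}(i), applied conditionally on $\pi(i)$, gives $\EE_\pi\exp(n\tilde H_i^2/(128\ep^8))\le\sqrt2$. By convexity of the exponential, the same bound holds with $H$ in place of $n\tilde H_i^2$. Combining this with parts (ii) and (iii) of that lemma, we obtain, for $0\le s\le2$,
\begin{equation}\label{eq:three}
\log\EE_\pi e^{sA}\le\tfrac12(1+C\ep)s^2n\tau^2,\quad
\log\EE_\pi e^{sB/\ep}\le1,\quad\log\EE_\pi e^{H/\ep}\le1 .
\end{equation}

\emph{The mean of $F$ under $Q_\zeta$.} The normalized row sums of $\zeta$ are
\[
z_i=x_i+x_{\pi(i)}+\kappa H_i+O(1/n),
\]
so that $\sum_iz_i=2\kappa U+O(1)$. We have $\sum_iH_i^2\le C(\ep^4n\tau+H)$. The inequality $(y+y')^2\ge(1-\ep)y^2-y'^2/\ep$ then gives
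\[
\sum_iz_i^2\ge2(1-\ep)(n\tau+A)-C\ep^{-1}\bigl(\ep^4n\tau+H+1/n\bigr).
\]
By lemma~\ref{lem:mean}, there is a number $\nu=1+O(\ep)$, not depending on $\pi$, such that
\[
\EE_\zeta F\ge2c_1\kappa U+\nu(n\tau+A)-C\ep n\tau-CH/\ep-C .
\]
Insert this in \eqref{eq:b} and use $C\tau/\ep\le1$. We get
\[
U+\log\EE_\zeta e^{-\tau F}\le\alpha_1A+\alpha_2B+H-\bigl(\tfrac34-C\ep\bigr)n\tau^2+C\ep,
\]
where $\alpha_1,\alpha_2=1+O(\ep)$ do not depend on $\pi$. H\"older's inequality with exponents $1/(1-2\ep)$, $1/\ep$, $1/\ep$ and the bounds \eqref{eq:three} give
\[
\log\EE_\pi e^{\alpha_1A+\alpha_2B+H}\le\bigl(\tfrac12+C\ep\bigr)n\tau^2+2\ep .
\]
With \eqref{eq:second}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Fluctuations of the likelihood ratio}
\label{sub:fluct}

Now fix $\theta_e=(q_e-\bar q)/\sqrt v$. Then $Q_n=Q_\theta$, $\sum_e\theta_e=0$ and $|\theta_e|\le\ep^2/\sqrt n$, and the corresponding value of $\tau$ is $\sigma_n^2/(nv)$. The next proof uses a Bernoulli analogue of the relation between information and estimation error of \citet{GSV05}.

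\begin{lemma}\label{lem:fluct}
We have $\Var_\theta(\log\bar L_\theta-\tau F)\le C\sqrt\ep\,(n\tau^2+1)$.
\end{lemma}

\begin{proof}
For $\gamma\in[1,2]$, draw $\pi$ uniformly and then $Y$ from $Q_{\gamma\theta^\pi}$. Under this joint law, define
\[
\hat\theta_e^\gamma=\EE\bigl(\theta_e^\pi\bigm|Y_f,\,f\ne e\bigr),\qquad
\mathcal I(\gamma)=\sum_e\EE(\hat\theta^\gamma_e)^2 .
\]
Keep each $Y_e$ independently with probability $1/\gamma$, and otherwise replace it by a fresh Bernoulli$(\bar q)$ variable. This turns the joint law at $\gamma$ into that at $1$. So $\mathcal I(1)\le\mathcal I(\gamma)$, by the conditional Jensen inequality.

Let $M_e=\EE_\pi\prod_{f\ne e}(1+\gamma\theta_f^\pi\xi_f)$ be the density of the edges other than $e$. Bayes' formula gives
\begin{equation}\label{eq:bayes}
\bar L_{\gamma\theta}=M_e(1+\gamma\hat\theta_e^\gamma\xi_e),\qquad
\frac d{d\gamma}\bar L_{\gamma\theta}=\sum_eM_e\hat\theta_e^\gamma\xi_e .
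\end{equation}
Put $D(\gamma)=\EE_0[\bar L_{\gamma\theta}\log\bar L_{\gamma\theta}]$. Under $Q_0$, $\xi_e$ is centred with variance one and independent of $(M_e,\hat\theta_e^\gamma)$. Also $|\hat\theta_e^\gamma\xi_e|\le C\ep^2$. Therefore
\[
D'(\gamma)=\sum_e\EE_0\bigl[M_e\hat\theta_e^\gamma\xi_e\log(1+\gamma\hat\theta_e^\gamma\xi_e)\bigr]
=\bigl(1+O(\ep^2)\bigr)\gamma\,\mathcal I(\gamma).
\]
On the other hand, $D(\gamma)=(\frac14+O(\ep))\gamma^4n\tau^2+O(\ep)$ by proposition~\ref{prop:KL}. Integrating $D'$ over $[1,1+\sqrt\ep]$, we conclude that
\begin{equation}\label{eq:fisher}
\mathcal I(1)\le(1+C\sqrt\ep)\,n\tau^2+C\sqrt\ep .
\end{equation}

Now take $\gamma=1$. The variable $\partial_eW=n^{-1}\sum_{f\sim e}\xi_f$ does not depend on $Y_e$, so
\[
\sum_e\EE[\hat\theta^1_e\,\partial_eW]=\sum_e\EE[\theta_e^\pi\,\partial_eW]
=\frac1n\sum_e\sum_{f\sim e}\theta_e\theta_f=n\tau-\frac2n\sum_e\theta_e^2=n\tau+O(\ep^4).
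\]
Given $\pi$, each $\partial_eW$ has variance $(2+O(\ep^2))/n$ and squared mean $O(\ep^4/n)$. Thus $\sum_e\EE(\partial_eW)^2=(1+O(\ep^2))n$. Expanding the square and using \eqref{eq:fisher},
\[
\sum_e\EE\bigl(\hat\theta_e^1-\tau\partial_eW\bigr)^2\le C\sqrt\ep\,(n\tau^2+1).
\]
By \eqref{eq:bayes}, $\partial_e\log\bar L_\theta=(1+O(\ep^2))\hat\theta_e^1$. Using \eqref{eq:fisher} again, a bound of the same form holds for the $\bar Q_\theta$-expectation of $\sum_e(\partial_e(\log\bar L_\theta-\tau W))^2$. This sum is invariant under relabelling, so it has the same expectation under the product measure $Q_\theta$. Apply \eqref{eq:ES}, and replace $W$ by $F$ using the first claim of lemma~\ref{lem:mgf}.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:B}]
Since $Q_0$ and $P_n$ are both homogeneous,
\[
\bar\Lambda_n=\log\bar L_\theta+\beta S+K(Q_0\|P_n),\qquad
\beta=\sqrt{nv}\,\log\frac{\bar q(1-p)}{p(1-\bar q)} .
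\]
By \eqref{eq:hyp}, $\bar q-p=o(p(1-p))$. Taylor expansion gives $K(Q_0\|P_n)=(\frac12+o(1))R_n^0$ and $\frac12n\beta^2=(1+o(1))R_n^0$. Moreover, $\frac12n\tau^2=(1+o(1))(\bar R_n-R_n^0)$. As $\EE_\theta S=0$, part (i) follows from proposition~\ref{prop:KL}.

For (ii), we may work under $Q_\theta$, because $\bar\Lambda_n$ is invariant. Let $r^2=\beta^2+\tau^2$, so that $nr^2/2\sim\bar R_n$, and let $G=(\beta S+\tau F)/r$. By lemma~\ref{lem:fluct}, the difference between $\bar\Lambda_n-\bar K_n$ and $r(G-\EE_\theta G)$ is centred with variance $o(\bar R_n)$. For fixed $u\in\mathbb R$, apply lemma~\ref{lem:mgf} with $s=u\sqrt{2/n}$. Since $n^{-1/2}\ep^{-3}\le\ep$, we get
\[
\log\EE_\theta\exp\bigl(u\sqrt{2/n}\,(G-\EE_\theta G)\bigr)\to u^2/2 .
\]
This proves the normal limit. The normal law has unbounded support and $\bar R_n\to\infty$, so the criterion follows from lemma~\ref{lem:tight}.

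For (iii), note that the negative part of $\bar\Lambda_n$ has $\bar Q_n$-expectation at most one. If $\bar R_n=O(1)$, then by (i) the positive part also has bounded expectation, and lemma~\ref{lem:tight} gives contiguity. If $\bar R_n\to\infty$ along a subsequence, (ii) excludes contiguity. The last claim follows from (i) and Pinsker's inequality.
\end{proof}

\subsection{Comparison with the labelled rate}

The Cauchy--Schwarz inequality gives $\sigma_n^2\le2p(1-p)(R_n-R_n^0)$, and the definition of $\rho_n$ gives $\sigma_n^2\le np(1-p)\rho_n^2$. Hence
\[
\bar R_n-R_n^0\le\rho_n^2\,(R_n-R_n^0).
\]
Under \eqref{eq:hyp}, relabelling thus removes all but a vanishing fraction of the contribution of inhomogeneity to $R_n$.

\begin{example}[Two classes of vertices]
Let $n$ be even, let $u_i=\pm1$ with $\sum_iu_i=0$, and take $p=\lambda/n$ and $q_{ij}=(\lambda+\delta_n(u_i+u_j))/n$, where $0<\delta_n\to0$. Then
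\[
R_n\sim n\delta_n^2/\lambda,\qquad\bar R_n\sim n\delta_n^4/(2\lambda^2).
\]
For $\delta_n=n^{-1/4}$, labelled events require $\log(1/a_n)\ge(1+o(1))\sqrt n/(2\lambda)$, whereas $\bar Q_n\contig P_n$.
\end{example}

\begin{remark}\label{rem:KS}
The assumption $\rho_n\to0$ cannot be weakened to $\rho_n=O(1)$. Take $q_{ij}=(\lambda+\delta u_iu_j)/n$ with fixed $\sqrt\lambda<\delta<\lambda$. \citet{MNS15} show that, with independent uniform signs $u_i$, this graph is asymptotically singular to the \ER\ graph with $p=\lambda/n$. Both laws are invariant, so a sequence of graph properties separates them. It still does so for suitable deterministic signs with $|\sum_iu_i|\le n^{2/3}$, and for those $\bar R_n=O(n^{-1/3})$.
\end{remark}

\section{Connectivity properties of perturbed \ER\ graphs}
\label{sec:conn}

We now return to the remotely contiguous domains of attraction of \citet{KR24}. Write $q_{ij}=\lambda_{ij}/n$ and $\bar\lambda_n=n\bar q$, and let $\mathscr C_{\max}$ be a largest component.

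\begin{corollary}\label{cor:poly}
Let $p=\lambda/n$ with fixed $\lambda>0$, assume that $\max_{i<j}|\lambda_{ij}-\lambda|\to0$, and put
\[
\delta_*=\limsup_{n\to\infty}\frac n{\log n}\Bigl(\frac{(\bar\lambda_n-\lambda)^2}{4\lambda}+\frac{\sigma_n^4}{4\lambda^2}\Bigr).
\]
If $\delta>\delta_*$, then $Q_n(A_n)\to0$ for all graph properties with $P_n(A_n)=O(n^{-\delta})$. If $0<\delta<\delta_*$, this fails for some sequence of graph properties.
\end{corollary}

\begin{proof}
We have $\delta_*=\limsup_n\bar R_n/(2\log n)$. Every subsequence has a further subsequence along which $\bar R_n$ is bounded or tends to infinity. If $\delta_*<\delta'<\delta$, theorem~\ref{thm:B} gives $\bar Q_n\contig n^{\delta'}P_n$ in either case. If $\delta<\delta_*$, apply theorem~\ref{thm:B}(ii) along a subsequence that attains the limit superior.
\end{proof}

\begin{example}[The giant component]
For $\lambda>1$ and $\nu\in(1/2,1)$, there is a $\delta=\delta(\lambda,\nu)>0$ such that
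\[
P_n\bigl(\bigl||\mathscr C_{\max}|-\zeta_\lambda n\bigr|>n^\nu\bigr)=O(n^{-\delta}),
\]
where $\zeta_\lambda$ is the positive root of $1-\zeta=e^{-\lambda\zeta}$ \citep[theorem~4.8]{Hofstad16}. For uniformly vanishing perturbations, the same event has vanishing $Q_n$-probability whenever $\delta_*<\delta$. Example~4.3 of \citet{KR24} requires $\sum_{i<j}(\lambda_{ij}-\lambda)^2<\lambda\delta n\log n$, which implies $\delta_*\le\delta/2$. The present condition also admits perturbations for which this sum is of order $n^2/\log n$, such as $\lambda_{ij}=\lambda+(-1)^{i+j}/\sqrt{\log n}$.
\end{example}

\begin{example}[The critical window]
For $p=(1+cn^{-1/3})/n$ with fixed $c$, the ordered component sizes divided by $n^{2/3}$ converge in distribution \citep{Aldous97}. Assume that
\[
\bar\lambda_n=1+cn^{-1/3},\qquad\max_{i<j}|\lambda_{ij}-1|\to0,\qquad\sigma_n=o(n^{-1/4}).
\]
Then $\bar R_n\to0$, so by theorem~\ref{thm:B}(iii) the same limit holds under $Q_n$.
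\end{example}

\begin{example}[The connectivity threshold]
For $p=(\log n+c)/n$, the probability of connectedness tends to $\exp(-e^{-c})$ \citep{ER59}. By theorem~\ref{thm:B}(iii), this remains true under $Q_n$ if $\bar\lambda_n=\log n+c$, $\max_{i<j}|\lambda_{ij}-\bar\lambda_n|=o(\sqrt{\log n})$ and $\sigma_n^2=o(n^{-1/2}\log n)$.
\end{example}

\section{Conclusions and open questions}
\label{sec:conc}

Theorem~\ref{thm:A} determines the rates of remote contiguity for all labelled \ER\ graphs with edge probabilities in $(0,1)$. Theorem~\ref{thm:B} does so for graph properties, when the reference graph is homogeneous and \eqref{eq:hyp} holds. Its criterion is exact in terms of $\bar K_n$, which we have evaluated to first order only. Both theorems are sharp for a class of events taken as a whole. For one particular property, direct methods such as those of \citet{BJR07} may allow larger perturbations.

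We have not treated relabelling with an inhomogeneous reference graph. Nor have we found the rate when $\rho_n$ tends to a positive constant. Remark~\ref{rem:KS} shows that, for large enough constants, it is no longer determined by the expected degrees.

\appendix

\section{Remote contiguity and likelihood ratios}

The sufficiency in the following criterion is due to \citet{Kleijn21}. The necessity is the argument of lemma~3.5 in \citet{KR24}.

\begin{lemma}\label{lem:tight}
Let $P_n$ and $Q_n$ be any mutually absolutely continuous laws, with $\Lambda_n=\log(dQ_n/dP_n)$. Then $Q_n\contig a_n^{-1}P_n$ if and only if
\[
\lim_{M\to\infty}\limsup_{n\to\infty}Q_n(\Lambda_n+\log a_n>M)=0 .
\]
If $P_n$ is a homogeneous \ER\ graph, then \eqref{eq:rc} holds for all graph properties if and only if $\bar Q_n\contig a_n^{-1}P_n$.
\end{lemma}

\begin{proof}
Sufficiency follows from
\[
Q_n(A)\le e^Ma_n^{-1}P_n(A)+Q_n(\Lambda_n+\log a_n>M).
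\]
If the condition fails, there are $M_n\to\infty$ such that $A_n=\{\Lambda_n+\log a_n>M_n\}$ has $\limsup_nQ_n(A_n)>0$, while $P_n(A_n)\le a_ne^{-M_n}$. For the last claim, note that $Q_n$ and $\bar Q_n$ agree on graph properties, and that the events $A_n$ constructed from $\bar Q_n$ are graph properties.
\end{proof}

\section{Exponential moments of permutation statistics}

The following lemma is proved by the exchangeable-pair method of \citet{Chatterjee07}. Part (iii) also uses the entropy inequality in the manner of \citet{BLM03}. It is a bound of Hanson--Wright type; see \citet{ZXDH26} for such bounds for doubly indexed permutation statistics.

\begin{lemma}\label{lem:perm}
Let $\pi$ be a uniform permutation of $[n]$, $n\ge2$.
\begin{itemize}
\item[(i)] If $T=\sum_ix_iy_{\pi(i)}$ and $\|x\|_2^2\|y\|_\infty^2\le a$ for some $a>0$, then
\[
\EE\exp\bigl((T-\EE T)^2/(8a)\bigr)\le\sqrt2 .
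\]
\item[(ii)] If $T=\sum_ix_ix_{\pi(i)}$ and $\sum_ix_i=0$, then for $s\ge0$,
\[
\log\EE e^{sT}\le\frac{s^2\|x\|_2^4}{2(n-1)}\exp\bigl(8s\|x\|_\infty^2\bigr).
\]
\item[(iii)] Let $n\ge4$, and let $(b_{ij})_{i\ne j}$ be symmetric with zero row sums and $|b_{ij}|\le\delta/\sqrt n$. Then $T=\sum_{i<j}b_{ij}b^\pi_{ij}$ satisfies $\log\EE e^{sT}\le1$ for $0\le s\le1/(6\delta^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Delta_{ij}=T(\pi)-T(\pi\circ(ij))$ and $\psi(s)=\log\EE e^{s(T-\EE T)}$. Let $\langle\cdot\rangle_s$ denote expectation with weights proportional to $e^{sT}$. In each case we shall find that $\sum_{i<j}\Delta_{ij}=m(T-\EE T)$ for some $m>0$. Symmetrize over $\pi\leftrightarrow\pi\circ(ij)$ and use $|e^y-e^{y'}|\le\frac12|y-y'|(e^y+e^{y'})$. For $s\ge0$, this gives
\begin{equation}\label{eq:stein}
\psi'(s)=\frac1m\sum_{i<j}\langle\Delta_{ij}\rangle_s\le\frac s{2m}\sum_{i<j}\langle\Delta_{ij}^2\rangle_s .
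\end{equation}

(i) Here $\Delta_{ij}=(x_i-x_j)(y_{\pi(i)}-y_{\pi(j)})$, $m=n$ and $\sum_{i<j}\Delta_{ij}^2\le4na$. So $\psi(s)\le as^2$ for $s\ge0$, and also for $s<0$ on replacing $x$ by $-x$. With an independent standard normal variable $N$, the expectation in question equals
\[
\EE\exp\bigl(N(T-\EE T)/(2\sqrt a)\bigr)\le\EE e^{N^2/4}=\sqrt2 .
\]

(ii) Again $m=n$. A transposition changes $T$ by at most $4\|x\|_\infty^2$, and any ordered pair of distinct points is carried to any other by at most two transpositions. Under the weighted law, each value of $(\pi(i),\pi(j))$ therefore has probability at most $\exp(8s\|x\|_\infty^2)/(n(n-1))$. Since $\sum_{i<j}(x_i-x_j)^2=n\|x\|_2^2$,
\[
\sum_{i<j}\langle\Delta_{ij}^2\rangle_s\le\frac{2n\|x\|_2^4}{n-1}\exp\bigl(8s\|x\|_\infty^2\bigr).
\]
Insert this in \eqref{eq:stein} and integrate.

(iii) Now $\EE T=0$ and
\[
\Delta_{ij}=\sum_{k\ne i,j}(b_{ik}-b_{jk})(b^\pi_{ik}-b^\pi_{jk}).
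\]
For fixed $k$, summing the summand over $i<j$ gives $(n-1)\sum_{i\ne k}b_{ik}b_{ik}^\pi$, because row sums vanish. Hence $m=2(n-1)$. Given $\pi(i)$ and $\pi(j)$, the variable $\Delta_{ij}$ is of the type in (i), with $a=16\delta^4/n$. Its conditional mean is zero, since $\sum_{k\ne i,j}(b_{ik}-b_{jk})=0$. The weighted law has divergence $s\psi'(s)-\psi(s)\le s\psi'(s)$ from the uniform law. So (i) and \eqref{eq:entropy} give
\[
\langle\Delta_{ij}^2\rangle_s\le\frac{128\delta^4}n\bigl(\tfrac12+s\psi'(s)\bigr).
\]
By \eqref{eq:stein}, $\psi'(s)\le16s\delta^4(\frac12+s\psi'(s))$. For $0\le s\le1/(6\delta^2)$ this implies $\psi'(s)\le16s\delta^4$, and hence $\psi(s)\le8s^2\delta^4\le1$.
\end{proof}

\end{document}
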